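\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsfonts}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{ex}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}

\begin{document}

\title[The number of $H^{++}$- and $Z^{++}$-eigenvalues]{The number of $H^{++}$-eigenvalues and $Z^{++}$-eigenvalues of symmetric tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}{\bf Abstract.}\
A symmetric matrix has at most one eigenvalue with a positive eigenvector. We prove that, for each order $m\geq3$, the proportion of $H^{++}$-eigenvalues among the $n(m-1)^{n-1}$ eigenvalues of a real symmetric tensor can stay bounded away from zero as the dimension $n$ grows. In dimension two, the largest number of $H^{++}$-eigenvalues is $m-1$. The largest number of $Z^{++}$-eigenvalues is determined exactly for odd $m$, and within a factor $3/2$ for even $m$. For fixed $m$, the two copositivity tests of Song and Qi are shown to involve $\Theta(nm^n)$ and $\Theta(m^n)$ eigenvalues, respectively, in the worst case.
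\end{quote}

\section{\bf Introduction}

Let $\A=(a_{i_1\cdots i_m})$ be a real symmetric tensor of order $m$ and dimension $n$. We identify it with the form
$$\A x^m=\sum_{i_1,\dots,i_m=1}^na_{i_1\cdots i_m}x_{i_1}\cdots x_{i_m},$$
and write $\A x^{m-1}=\frac1m\nabla(\A x^m)$ and $x^{[m-1]}=(x_1^{m-1},\dots,x_n^{m-1})^T$. A real number $\lambda$ is an {\em $H^{++}$-eigenvalue} of $\A$ if
$$\A x^{m-1}=\lambda x^{[m-1]}$$
for some $x>0$, that is, some $x$ with all components positive. It is a {\em $Z^{++}$-eigenvalue} if
$$\A x^{m-1}=\lambda x,\qquad x^Tx=1$$
for some $x>0$. Eigenvalues of tensors go back to Qi \cite{Q05} and Lim \cite{L}. The two positive versions come from Qi \cite{Q14} and from Song and Qi \cite{SQ}.

Following Qi \cite{Q13}, $\A$ is {\em copositive} if $\A x^m\geq0$ whenever $x\geq0$, and {\em strictly copositive} if, in addition, equality forces $x=0$. Song and Qi extended a matrix criterion of Kaplan \cite{Ka} as follows.

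\begin{thm}[Song and Qi \cite{SQ}]\label{th:SQ}
A symmetric tensor is copositive (strictly copositive) exactly when all $H^{++}$-eigenvalues of all its principal sub-tensors are nonnegative (positive). The statement remains true with $Z^{++}$-eigenvalues in place of $H^{++}$-eigenvalues.
\end{thm}

For $m=2$ the two tests coincide. Since two positive vectors cannot be orthogonal, each principal submatrix contributes at most one eigenvalue. This leads to two questions for $m\geq3$. {\em How many eigenvalues can a single sub-tensor contribute? Are the two tests still of the same size?}

Qi \cite{Q14} reported from numerical experiments that a symmetric tensor can have more than one $H^{++}$-eigenvalue, and asked for classes in which there is at most one. Symmetric nonnegative tensors form such a class \cite{Q13}, and so do tensors whose off-diagonal entries have a common sign \cite{LHQ}. In general, there are $n(m-1)^{n-1}$ complex eigenvalues of the first kind, counted with multiplicity \cite{Q05}. Ling, He and Qi \cite{LHQ} summed this number over the principal sub-tensors to obtain the bound $nm^{n-1}$ for Pareto eigenvalues, and gave third-order examples with $2^n-1$ of them. For recent work on the Pareto eigenvalues of nonsymmetric matrices, see Adly \cite{Ad}. For the second kind, Cartwright and Sturmfels \cite{CS} showed that the generic number of complex eigenvectors, up to scaling, is
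$$D(m,n)=\frac{(m-1)^n-1}{m-2}.$$
Kozhasov \cite{Ko} proved that all of them can be real, as conjectured by Abo, Seigal and Sturmfels \cite{ASS}. We do not know of earlier lower bounds, growing with $n$, for the number of $H^{++}$-eigenvalues of a single symmetric tensor.

Let $h(m,n)$ and $z(m,n)$ be the largest numbers of distinct $H^{++}$-eigenvalues and $Z^{++}$-eigenvalues of a real symmetric tensor of order $m$ and dimension $n$. The matrix case suggests that positivity should cost a factor $n$, leaving at most $(m-1)^{n-1}$ $H^{++}$-eigenvalues. This value is correct for $n=2$, and it can be reached in every dimension. Our main result shows that the factor $n$ nevertheless survives. For $m\geq3$ and $n\geq6$,
$$\frac{(m-2)^2}{2(m-1)^3}\,(n-5)(m-1)^{n-1}\ \leq\ h(m,n)\ \leq\ n(m-1)^{n-1}.$$
Thus the number of all complex eigenvalues gives the true order of growth of $h(m,n)$ for each fixed $m\geq3$, whereas $h(2,n)=1$. This is proved in Section 3. In Section 4 we adapt Kozhasov's construction to show that $z(m,n)=D(m,n)$ for odd $m$. In Section 5 we count over all principal sub-tensors, and find that the first test of Theorem \ref{th:SQ} can be longer than the second by a factor proportional to $n$.

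\section{\bf Preliminaries and Basic facts}

From now on $m\geq3$, and all tensors are real and symmetric. For a nonempty index set $J$, the {\em principal sub-tensor} $\A_J$ is the tensor of the form obtained from $\A x^m$ by putting $x_j=0$ for $j\notin J$. We allow $\A_J=\A$. In any dimension, let
$$g_H(x)=\sum_ix_i^m,\qquad g_Z(x)=(x^Tx)^{m/2}.$$
The $H^{++}$-eigenvalues of $\A$ are the critical values of $\A x^m/g_H(x)$ on $x>0$. The $Z^{++}$-eigenvalues are those of $\A x^m/g_Z(x)$.

These quotients are functions on the manifold of rays, and any transversal slice can be used as a chart. A positive eigenvector is called {\em nondegenerate} if its ray is a critical point with nonsingular Hessian. In dimension one this condition is vacuous. Eigenvectors are always counted up to positive scaling.

We use the following standard consequence of the inverse function theorem.

\begin{lem}\label{le:persist}
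Let smooth maps $\Phi_s$ from an open subset of $\R^p$ to $\R^p$ converge to $\Phi_0$ in $C^1$ on compact sets as $s\to0$. Every zero of $\Phi_0$ with nonsingular Jacobian is a limit of zeros of $\Phi_s$ with nonsingular Jacobian, which exist for all small $s$.
\end{lem}

In each application, $\Phi_s$ is a gradient whose components have been multiplied by nonzero constants. The resulting zeros are then nondegenerate critical points.

The next lemma reduces lower bounds for eigenvalues to counting eigenvectors.

\begin{lem}\label{le:distinct}
Suppose that the principal sub-tensors of $\A$ have, in total, at least $K$ nondegenerate positive $H$-eigenvectors, and fix $K$ of them. For a nonempty open set of tensors near $\A$, these eigenvectors persist and their $K$ eigenvalues are distinct. The same holds for $Z$-eigenvectors.
\end{lem}

\begin{proof}
Let $g$ be $g_H$ or $g_Z$. Extend the eigenvectors by zeros to distinct vectors $v^{(k)}\geq0$ with $g(v^{(k)})=1$. By the implicit function theorem, they and their eigenvalues $\lambda_k$ depend smoothly on the tensor near $\A$. Since $\lambda_k$ is a critical value, its derivative in the direction of the form $x_i^m$ is $(v^{(k)}_i)^m$. Hence $\lambda_k-\lambda_l$ has nonzero differential for $k\neq l$, and its zero set is nowhere dense near $\A$.
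\end{proof}

Our constructions separate scales by means of the following lemma.

\begin{lem}\label{le:split}
Let $F(u,w)$ and $\rho(u,w)$ be smooth near $(0,w_0)\in\R^p\times\R^q$, with $\rho(0,w_0)\neq0$. Suppose that $w_0$ is a nondegenerate critical point of $F(0,\cdot)$, and that $\xi_0$ is a nondegenerate critical point of a polynomial $W$ on $\R^p$. For all small $\theta>0$, the function
$$F(u,w)+\theta\rho(u,w)W(u/\theta^2)$$
has a nondegenerate critical point with $u=\theta^2(\xi_0+o(1))$ and $w=w_0+o(1)$.
\end{lem}

\begin{proof}
Substitute $u=\theta^2\xi$ and call the resulting function $G_\theta(\xi,w)$. Then
$$\big(\theta^{-1}\nabla_\xi G_\theta,\ \nabla_wG_\theta\big)\longrightarrow\big(\rho(0,w)\nabla W(\xi),\ \nabla_wF(0,w)\big)$$
in $C^1$ near $(\xi_0,w_0)$. At that point the limit vanishes, and its Jacobian is block diagonal with nonsingular blocks. Apply Lemma \ref{le:persist}.
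\end{proof}

Fix a real polynomial $P$ of degree $m$ such that $P(0)=0$ and $P'$ has $m-1$ distinct positive roots. For a vector $x$, let $\sigma=\sigma(x)$ be the sum of its components.

\begin{prop}\label{pr:basic}
For each $n\geq1$ there is a tensor with at least $(m-1)^{n-1}$ nondegenerate positive $H$-eigenvectors, whose principal sub-tensors have at least $(m^n-1)/(m-1)$ of them in total. The same holds for $Z$-eigenvectors.
\end{prop}

\begin{proof}
The case $n=1$ is clear. Given a form $f$ in $n$ variables, add a variable $u$ and consider the form
$$f(x)+\theta\sigma^mP\big(u/(\theta^2\sigma)\big).$$
It reduces to $f$ at $u=0$. Let $g$ be $g_H$ or $g_Z$, and fix a nonempty $J\subseteq\{1,\dots,n\}$. On the slice $\sigma=1$, with $x_j=0$ for $j\notin J$, apply Lemma \ref{le:split} with
$$F=f(x)/g(x,u),\qquad \rho=1/g(x,u),\qquad W=P.$$
For small $\theta$, each nondegenerate positive eigenvector counted on $J$ yields $m-1$ on $J\cup\{n+1\}$. The index set $\{n+1\}$ supplies one more. So the first count is multiplied by $m-1$, and a total of $L$ becomes a total of $mL+1$.
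\end{proof}

Finally, for $H$-eigenvectors we may use auxiliary variables that have no sign restriction and do not occur in the denominator.

\begin{lem}\label{le:aux}
Let $f(x,y)$ be a form of degree $m$ on $\R^N\times\R^k$. Suppose that, for each nonempty $J\subseteq\{1,\dots,N\}$, the restriction of $f(x,y)/g_H(x)$ to
$$\{(x,y):\ x_j>0\ \ (j\in J),\quad x_j=0\ \ (j\notin J),\quad y\in\R^k\}$$
has at least $K_J$ nondegenerate critical rays. Then there is a tensor $\A$ of dimension $N+k$ such that, for each $J$, the sub-tensor $\A_{J\cup\{N+1,\dots,N+k\}}$ has at least $K_J$ nondegenerate positive $H$-eigenvectors.
\end{lem}

\begin{proof}
Choose $M$ so that $y_r+M\sigma>0$ for all $r$ on the finitely many rays being counted. By Lemma \ref{le:persist}, for small $\omega>0$ these rays persist, with the same inequalities, for the corresponding restrictions of
$$\frac{f(x,y)}{g_H(x)+\omega^m\sum_{r=1}^k(y_r+M\sigma)^m}.$$
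Replace $y_r$ by the coordinate $x_{N+r}=\omega(y_r+M\sigma)$. This is an invertible linear change of variables. The denominator becomes $x_1^m+\dots+x_{N+k}^m$, and the new coordinates are positive on all the rays. Let $\A$ be the tensor of $f$ in these coordinates.
\end{proof}

\section{\bf $H^{++}$-eigenvalues of Symmetric Tensors}

We begin with dimension two, where at most half of the $2(m-1)$ eigenvalues can have positive eigenvectors.

\begin{thm}\label{th:two}
$h(m,2)=m-1$.
\end{thm}

\begin{proof}
The lower bound follows from Proposition \ref{pr:basic} and Lemma \ref{le:distinct}. For the upper bound, let $a(t)$ be the value of the form at $(1,t)$. The $H^{++}$-eigenvalues are the critical values of $r(t)=a(t)/(1+t^m)$ on $t>0$. Put
$$\varphi(t)=t^{1-m}(1+t^m)^2r'(t)=(t^{1-m}+t)a'(t)-ma(t).$$
Then
$$\varphi'(t)=(1+t^{-m})\big(ta''(t)-(m-1)a'(t)\big).$$
The last factor is a polynomial of degree at most $m-2$. If it is not identically zero, Rolle's theorem leaves at most $m-1$ positive zeros of $\varphi$. Otherwise $\varphi$ is constant, and $r$ has at most one critical value.
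\end{proof}

In high dimension we want a cluster of positive eigenvectors near each of many coordinate axes. Start from the diagonal form $-\sum_jjx_j^m$. Near the $i$th axis, the leading term in $x_j$ is $(i-j)x_j^m$. To split its critical point into $m-1$ positive ones, we need lower terms in $x_j$ whose signs change with the sign of $i-j$. These same terms must not disturb the cluster near the $j$th axis.

We meet both requirements with an extra variable $t$, which is close to $i$ in the $i$th cluster. The lower terms in $x_j$ are multiplied by a small perturbation of $(t-j)^3$. This factor changes sign at $t=j$, and vanishes there together with its derivative.

Define the polynomial $b$, of degree $m-1$, by
$$b(0)=0,\qquad b'(s)=-C\prod_{r=1}^{m-2}(s-r).$$
Fix $C>0$ so large that
\begin{equation}\label{eq:roots}
ms^{m-1}+c\,b'(s)\ \text{ has $m-1$ simple positive roots for every }c\geq1.
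\end{equation}
This is possible. For large $C$, the polynomial in \eqref{eq:roots} has the sign of $b'$ at $s=\frac12,\frac32,\dots,m-\frac32$. These signs alternate and the last one is negative, while the polynomial tends to $+\infty$ as $s\to\infty$.

Let $B(s,r)=r^mb(s/r)$. This binary form is divisible by $r$, and
$$B(0,r)=0,\qquad B(1,r)=\beta r+O(r^2),$$
where $\beta\neq0$ is the leading coefficient of $b$. For $\varepsilon>0$, put
$$\delta=\varepsilon^{(m-2)/2},\qquad p(s)=s^3-3\delta^2s.$$

\begin{prop}\label{pr:switch}
Let $J$ be a finite nonempty set of positive integers. For all small $\varepsilon>0$, the function
\begin{equation}\label{eq:FJ}
F_J(x,t)=\frac{\sum_{j\in J}\big[-jx_j^m+p(t-j)B(x_j,\varepsilon\sigma)\big]}{\sum_{j\in J}x_j^m}
\end{equation}
of a positive ray $x$ in $\R^J$ and a real number $t$ has at least $2|J|(m-1)^{|J|-1}$ nondegenerate critical points.
\end{prop}

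\begin{proof}
Fix $i\in J$ and use the coordinates
$$x_i=1,\qquad x_j=\varepsilon\xi_j\ \ (j\neq i),\qquad t=i+\delta\tau.$$
Then $\sigma=1+\varepsilon\sum_{j\neq i}\xi_j$, and the denominator is $g=1+\varepsilon^m\sum_{j\neq i}\xi_j^m$. Since $p(\delta\tau)=\delta^3(\tau^3-3\tau)$, we have
$$F_J+i=\varepsilon^mU+\varepsilon\delta^3V,$$
where
$$U=\frac1g\sum_{j\neq i}\big[(i-j)\xi_j^m+p(i-j+\delta\tau)B(\xi_j,\sigma)\big],\qquad
V=(\tau^3-3\tau)\frac{B(1,\varepsilon\sigma)}{\varepsilon g}.$$
As $\varepsilon\to0$, also $\delta\to0$. The functions $U$ and $V$ converge in $C^2$ on compact sets to
$$U_0=\sum_{j\neq i}(i-j)\big[\xi_j^m+(i-j)^2b(\xi_j)\big],\qquad V_0=\beta(\tau^3-3\tau).$$

The function $U$ depends on $\tau$ only through $\delta\tau$, and $V$ depends on $\xi$ only through $\varepsilon\xi$. Thus $\partial_\tau U=O(\delta)$ and $\nabla_\xi V=O(\varepsilon)$, in $C^1$ on compact sets. Using $\delta^2=\varepsilon^{m-2}$, we get in the same sense
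\begin{align*}
\varepsilon^{-m}\nabla_\xi F_J&=\nabla_\xi U+\varepsilon^{1-m}\delta^3\nabla_\xi V=\nabla_\xi U+O(\delta),\\
\varepsilon^{-1}\delta^{-3}\partial_\tau F_J&=\partial_\tau V+\varepsilon^{m-1}\delta^{-3}\partial_\tau U=\partial_\tau V+O(\varepsilon).
\end{align*}
The limiting system therefore separates into
$$(i-j)\big[m\xi_j^{m-1}+(i-j)^2b'(\xi_j)\big]=0\quad(j\neq i),\qquad 3\beta(\tau^2-1)=0.$$
By \eqref{eq:roots}, it has $2(m-1)^{|J|-1}$ solutions with all $\xi_j>0$, each with nonsingular Jacobian. Lemma \ref{le:persist} gives as many nondegenerate critical points of $F_J$ with $x>0$. At these points $t=i+o(1)$, so different choices of $i$ give different points.
\end{proof}

The numerator in \eqref{eq:FJ} has degree $m$ in $x$ and degree three in $t$, so its total degree is too high. We now replace $\sigma t$, $\sigma t^2$ and $\sigma t^3$ by new variables. The two quadratic relations between them are imposed, up to small errors, by a form of degree $m$.

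\begin{prop}\label{pr:main}
Let $n=N+5$ with $N\geq1$. There is a tensor $\A$ of order $m$ and dimension $n$ such that, for every nonempty $J\subseteq\{1,\dots,N\}$, the sub-tensor $\A_{J\cup\{N+1,\dots,n\}}$ has at least
\begin{equation}\label{eq:KJ}
K_J=2\binom{m-1}2^2|J|(m-1)^{|J|-1}
\end{equation}
nondegenerate positive $H$-eigenvectors.
\end{prop}

\begin{proof}
Fix $\varepsilon$ so that Proposition \ref{pr:switch} holds for all these sets $J$. For $x\in\R^N$ and $y\in\R^5$, define the linear forms
$$L_j(x,y)=y_3-3jy_2+3(j^2-\delta^2)y_1-(j^3-3\delta^2j)\sigma,$$
where $\sigma=x_1+\dots+x_N$. They satisfy
\begin{equation}\label{eq:L}
L_j=\sigma\,p(t-j)\quad\text{when }(y_1,y_2,y_3)=\sigma\cdot(t,t^2,t^3).
\end{equation}
Since $B(x_j,\varepsilon\sigma)$ is divisible by $\sigma$,
$$f_0(x,y)=\sum_{j=1}^N\Big[-jx_j^m+L_j(x,y)\frac{B(x_j,\varepsilon\sigma)}{\sigma}\Big]$$
is a form of degree $m$. Its $j$th summand vanishes when $x_j=0$.

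Let $R$ be the polynomial in two variables determined by
$$R(\alpha_1+\alpha_2,\ \alpha_1\alpha_2)=P(\alpha_1)+P(\alpha_2).$$
This is the substitution familiar from Chebyshev polynomials in two variables. Every monomial $u_1^ku_2^l$ of $R$ has $k+2l\leq m$. The map $(\alpha_1,\alpha_2)\mapsto(\alpha_1+\alpha_2,\alpha_1\alpha_2)$ is a diffeomorphism from $\{\alpha_1<\alpha_2\}$ onto an open set. Hence each pair of distinct roots of $P'$ gives a nondegenerate real critical point of $R$. It follows that
$$W(u)=R(u_1,u_2)+R(u_3,u_4)$$
has at least $\binom{m-1}2^2$ nondegenerate real critical points.

Now put
$$u=\Big(\frac{y_4}{\sigma},\ \frac{\sigma y_2-y_1^2}{\sigma^2},\ \frac{y_5}{\sigma},\ \frac{\sigma y_3-y_1y_2}{\sigma^2}\Big)$$
and
$$f(x,y)=f_0(x,y)+\theta\sigma^mW(u/\theta^2).$$
The condition $k+2l\leq m$ shows that all denominators cancel. So $f$ is a form of degree $m$.

Fix $J$, set $x_j=0$ for $j\notin J$, and work on the slice $\sigma=1$. With $t=y_1$, the variables $(t,u)$ are global coordinates for $y$, because
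$$y=(t,\ t^2+u_2,\ t^3+tu_2+u_4,\ u_1,\ u_3).$$
On this slice,
$$\frac{f}{g_H(x)}=\frac{f_0}{g_H(x)}+\theta\,\frac1{g_H(x)}\,W(u/\theta^2).$$
By \eqref{eq:L}, the first term equals $F_J(x,t)$ at $u=0$. Apply Lemma \ref{le:split} with $w=(x,t)$ to each pair consisting of a critical point from Proposition \ref{pr:switch} and one of the above critical points of $W$. For small $\theta$ we obtain $K_J$ distinct nondegenerate critical rays, with $x_j>0$ for $j\in J$. One value of $\theta$ serves for all $J$, and Lemma \ref{le:aux} completes the proof.
\end{proof}

The hypothesis $m\geq3$ is essential in this proof. For $m=2$ the derivative $P'$ has only one root, and $R$ has no critical point.

\begin{thm}\label{th:H}
For $m\geq3$ and $n\geq1$,
$$\max\Big\{(m-1)^{n-1},\ \tfrac12(m-2)^2(n-5)(m-1)^{n-4}\Big\}\leq h(m,n)\leq n(m-1)^{n-1}.$$
The lower bound holds on a nonempty open set of symmetric tensors. In particular,
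$$\liminf_{n\to\infty}\frac{h(m,n)}{n(m-1)^{n-1}}\geq\frac{(m-2)^2}{2(m-1)^3}>0.$$
\end{thm}

\begin{proof}
A symmetric tensor has $n(m-1)^{n-1}$ complex eigenvalues, counted with multiplicity \cite[Theorem 1]{Q05}. This gives the upper bound. The first lower bound comes from Proposition \ref{pr:basic}. The second is trivial for $n\leq5$, and for $n\geq6$ it is \eqref{eq:KJ} with $|J|=n-5$. In both cases Lemma \ref{le:distinct} makes the eigenvalues distinct on an open set.
\end{proof}

\section{\bf $Z^{++}$-eigenvalues of Symmetric Tensors}

A complex number $\lambda$ is an {\em $E$-eigenvalue} of $\A$ if $\A x^{m-1}=\lambda x$ and $x^Tx=1$ for some $x\in\mathbb C^n$. Cartwright and Sturmfels \cite[Theorem 5.5]{CS} proved that a symmetric tensor has at most $D(m,n)$ $E$-eigenvalues, where $\lambda$ and $-\lambda$ are identified if $m$ is odd. Both $\lambda$ and $-\lambda$ may have positive eigenvectors, so we need a short addition to their argument.

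\begin{prop}\label{pr:Zupper}
$z(m,n)\leq D(m,n)$.
\end{prop}

\begin{proof}
As in \cite[Remark 2.1]{CS}, let $X$ be the set of points $(x:s)$ in $\mathbb{CP}^n$ with $\A x^{m-1}=s^{m-2}x$. It is an intersection of $n$ hypersurfaces of degree $m-1$. By the refined B\'ezout theorem \cite[Example 8.4.2]{F}, the degrees of its irreducible components have sum at most $(m-1)^n$.

Consider $\chi=s^2/x^Tx$ at the points of $X$ with $x^Tx\neq0$. There are finitely many $E$-eigenvalues, so $\chi$ takes finitely many values. It is therefore constant on each irreducible component, wherever it is defined.

Suppose that $\A$ has $K\geq1$ distinct $Z^{++}$-eigenvalues. For each such $\lambda$, choose one positive unit eigenvector $v$, and mark all the points $(v:s)$ with $s^{m-2}=\lambda$. Mark also $(0:1)$, which is an isolated point of $X$. At most one of the eigenvalues is zero, so there are at least $(m-2)(K-1)+2$ marked points.

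Two different marked points on one component have the same value of $s^2$. As $s$ determines the marked point, they are $(v:s)$ and $(v':-s)$ with $s\neq0$. Thus a component contains at most two marked points. If it contains two, it is not a linear subspace. Otherwise it would also contain $(v+v':0)$, where $\chi$ is defined and equals zero. So the number of marked points on a component is at most its degree, and
$$(m-2)(K-1)+2\leq(m-1)^n=(m-2)D(m,n)+1.$$
This gives $K-1<D(m,n)$, as required.
\end{proof}

The lower bound for odd order uses the construction of Kozhasov \cite[Proposition 1 and Remark 2]{Ko}, which builds on an idea of Gichev. The one new point is that, for odd order, all its critical spheres can be placed near the poles.

\begin{thm}\label{th:Z}
Let $m\geq3$ and $n\geq1$.
\begin{itemize}
\item[(i)] If $m$ is odd, then $z(m,n)=D(m,n)$.
\item[(ii)] If $m$ is even, then $(m-1)^{n-1}\leq z(m,n)\leq D(m,n)<\frac32(m-1)^{n-1}$, and $z(m,2)=m-1$.
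\end{itemize}
\end{thm}

\begin{proof}
(i) We prove by induction that, for each $c\in(0,1)$, some form of degree $m$ has at least $D(m,n)$ nondegenerate critical points on the unit sphere, all with $x_n>c$. The case $n=1$ is clear.

Let $n\geq2$, and let $f$ be such a form in the variables $x'=(x_1,\dots,x_{n-1})$. Counting antipodes, it has at least $2D(m,n-1)$ nondegenerate critical points on its unit sphere. Choose $c<c_1<\dots<c_{(m-1)/2}<1$, and let $\phi$ be the odd polynomial with
$$\phi'(s)=\prod_{r=1}^{(m-1)/2}(s^2-c_r^2).$$
On the unit sphere of $\R^n$, the function $G=\phi(x_n)+\eta f(x')$ agrees with a form of degree $m$. To see this, multiply the terms of $\phi$ by suitable powers of $x^Tx$.

Away from the poles, write $x=(\sqrt{1-s^2}\,w,s)$ with $w^Tw=1$. As $\eta\to0$,
$$\big(\partial_sG,\ \eta^{-1}\nabla_wG\big)\longrightarrow\big(\phi'(s),\ (1-s^2)^{m/2}\nabla_wf(w)\big)$$
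locally in $C^1$, the gradients in $w$ being taken on the sphere. By Lemma \ref{le:persist}, each $c_r$ gives $2D(m,n-1)$ nondegenerate critical points with $s$ near $c_r$. At the pole $x_n=1$ we have
$$G=\phi(1)-\tfrac12\phi'(1)\|x'\|_2^2+O(\|x'\|_2^3),\qquad\phi'(1)>0,$$
so the pole is another one. The total is $(m-1)D(m,n-1)+1=D(m,n)$, which completes the induction.

For $n\geq2$, take $c=\sqrt{1-1/n}$, and apply an orthogonal map sending the pole to $(1,\dots,1)^T/\sqrt n$. The critical points become unit vectors with $\sigma(x)>\sqrt{n-1}$. By the Cauchy--Schwarz inequality, such vectors are positive. Lemma \ref{le:distinct} and Proposition \ref{pr:Zupper} now give (i).

(ii) The general bounds follow from Propositions \ref{pr:basic} and \ref{pr:Zupper}, Lemma \ref{le:distinct}, and $m\geq4$. Suppose that a binary form $f$ has $m$ distinct $Z^{++}$-eigenvalues. Its angular derivative $Q=x_1\partial_2f-x_2\partial_1f$ is then a nonzero form of degree $m$ vanishing on $m$ positive rays. Hence
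$$Q=\kappa\prod_{k=1}^m(x_1-r_kx_2),\qquad\kappa\neq0,\quad r_k>0.$$
The monomials $x_1^{m-2l}x_2^{2l}$ have positive mean on the unit circle, and their coefficients in $Q$ all have the sign of $\kappa$. The other monomials have mean zero. So $Q$ has nonzero mean, which is impossible for a derivative on the circle.
\end{proof}

\section{\bf Principal Sub-tensors and the Copositivity Tests}

Let $\bar h(\A)$ be the number of distinct real numbers that occur as an $H^{++}$-eigenvalue of some principal sub-tensor of $\A$. Define $\bar z(\A)$ in the same way with $Z^{++}$-eigenvalues. These count the eigenvalues whose signs enter the two tests of Theorem \ref{th:SQ}. Let $\bar h(m,n)$ and $\bar z(m,n)$ be their maxima over symmetric tensors of order $m$ and dimension $n$.

\begin{thm}\label{th:list}
For $m\geq3$ and $n\geq6$,
$$\tfrac12(m-1)^2(m-2)^2(n-5)\,m^{n-6}\leq\bar h(m,n)\leq nm^{n-1}$$
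and
$$\frac{m^n-1}{m-1}\leq\bar z(m,n)\leq\frac{m^n-2^n}{m-2}.$$
\end{thm}

\begin{proof}
We use the identity $\sum_{k=1}^N\binom Nkk(m-1)^{k-1}=Nm^{N-1}$. With $N=n$ it gives the upper bound for $\bar h$, as in \cite{LHQ}. With $N=n-5$ it evaluates the sum of \eqref{eq:KJ} over all $J$. The lower bound for $\bar h$ then follows from Proposition \ref{pr:main} and Lemma \ref{le:distinct}.

The lower bound for $\bar z$ follows from Proposition \ref{pr:basic} and Lemma \ref{le:distinct}. By Proposition \ref{pr:Zupper},
$$\bar z(m,n)\leq\sum_{k=1}^n\binom nkD(m,k)=\frac{m^n-2^n}{m-2}.\qedhere$$
\end{proof}

\begin{cor}
For $m\geq3$ and $n\geq6$, there is a strictly copositive tensor $\A$ of order $m$ and dimension $n$ with
$$\bar h(\A)\geq\frac{(m-1)^2(m-2)^3}{2m^6}\,(n-5)\,\bar z(\A).$$
There is also a tensor satisfying this inequality for which all the eigenvalues counted by $\bar h(\A)$ are negative.
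\end{cor}

\begin{proof}
Take a tensor attaining $\bar h(m,n)$, and add $\gamma g_H$ to its form. This shifts every $H^{++}$-eigenvalue of every principal sub-tensor by $\gamma$. Large positive $\gamma$ gives strict copositivity, and large negative $\gamma$ makes all these eigenvalues negative. In either case $\bar z(\A)<m^n/(m-2)$ by Theorem \ref{th:list}, and the inequality follows.
\end{proof}

The second lower bound in Theorem \ref{th:H} is designed for large $n$. The following example shows that the value $(m-1)^{n-1}$ can already be exceeded in dimension three.

\begin{ex}
Let $m=3$ and $N=n-1\geq1$. For $x\in\R^N$, $y\in\R$ and small $c>0$, put
$$q_c(x)=x^Tx-c\sigma^2,\qquad f(x,y)=y^3-3yq_c(x).$$
For fixed $x\neq0$, the critical points of $f$ in $y$ are $y=\pm\sqrt{q_c(x)}$. They are nondegenerate, with critical values $\mp2q_c(x)^{3/2}$. So each nondegenerate positive critical ray of $q_c^{3/2}/g_H$ gives two nondegenerate critical rays of $f/g_H(x)$.

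For $c=0$, the indicator vector of each nonempty set $S\subseteq\{1,\dots,N\}$ is a critical point of $q_0$ on $\{g_H=|S|\}$. The Hessian of the Lagrangian $q_0-\frac23g_H$ is diagonal, with entries $-2$ on $S$ and $2$ off $S$. It is nonsingular on the tangent space $\{v:\sum_{j\in S}v_j=0\}$. These $2^N-1$ critical points therefore persist for small $c>0$. They satisfy $x_j=c\sigma+\mu x_j^2$ with $\mu$ near $1$, and so they are positive. Lemmas \ref{le:aux} and \ref{le:distinct} give
$$h(3,n)\geq2^n-2.$$
In particular, at least $6$ of the $12$ eigenvalues of a symmetric $3\times3\times3$ tensor can be $H^{++}$-eigenvalues.
\end{ex}

The constants remain open. As $n\to\infty$, the two bounds in Theorem \ref{th:H} differ by the factor $2(m-1)^3/(m-2)^2$, and we do not know whether the best limiting proportion tends to zero as $m$ grows. We also do not know the exact value of $z(m,n)$ for even $m\geq4$ and $n\geq3$.

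\end{document}
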